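\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\ind}{\mathbf 1}

\title{Sharp Thresholds for Testing Arbitrary Axial Anisotropy\\ from a Single Realisation of a Spherical Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data on the sphere, such as cosmic microwave background maps, often consist of one realisation of a random field. An anisotropic covariance cannot be estimated from such data, so tests of isotropy are usually designed for structured alternatives. This paper considers Gaussian fields whose harmonic coefficients are observed without error up to degree $L$. It shows that an axis of symmetry is the only structure needed for testing. The axis, the positive angular power spectrum and the axially symmetric covariance can be arbitrary and unknown. Anisotropy is measured by the squared Hilbert--Schmidt distance between the normalised covariance matrix of the coefficients and the identity. We find the minimax detection threshold, with its exact constant, as $L\to\infty$. It is $(8L^2\log L)^{1/2}$ for diagonal anisotropy and $(\frac{32}{3}L^3\log L)^{1/2}$ for general axial symmetry. For every intermediate range of dependence between multipoles, the constant is given by a semidefinite programme. One test, whose null distribution is free of unknown parameters, attains all these thresholds simultaneously within any prescribed factor $1+\varepsilon$. If the axial symmetry is replaced by a finite group of rotations, anisotropy of size $o(L^2)$ cannot be detected in the minimax sense.
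\end{abstract}

\section{Introduction}\label{sec1}

Random fields on the sphere are used to model global observations in cosmology and the geosciences, see \cite{MP}. Most of their statistical theory assumes isotropy. The best-known weaker assumption is axial symmetry, which requires invariance only under the rotations about one axis \citep{Jones,Stein}. Its place among other anisotropic models is described in \cite{DKO}.

Deciding between these two assumptions is difficult when the field is observed once. Up to degree $L$ there are about $L^2$ harmonic coefficients, while an axially symmetric covariance has about $L^3/3$ free parameters. Even in the diagonal subclass, where the coefficients are uncorrelated, there is only one observation for each unknown variance.

The cosmic microwave background (CMB) is the main example. Searches for a preferred direction in CMB maps maximise functions of the normalised powers of the coefficients over all axes \citep{dOC,LM}. Other methods include quadratic estimators for specified models \citep{HL}, the bipolar power spectrum \citep{HS} and needlet subsampling \citep{BKMP}. The starting point of this paper is the work of \cite{KO}. As the variances of a diagonal model cannot be estimated, they assumed the form $C_\ell\, g(m/\ell)$ with a known axis, and proved that score and cumulative-sum tests are consistent against fixed modulation functions $g$. They proposed other anisotropic classes as a direction for further research.

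The closest optimality results concern Gaussian vectors and sequences. \cite{CM} found the minimax rate for testing an identity covariance matrix from repeated samples. \cite{BZ} obtained exact constants for correlations that decay away from the diagonal, with unit variances and a growing number of replicates. Both statistics multiply different replicates. \cite{KK} showed that Gaussianity allows one to detect an arbitrary variance profile of independent observations by using fourth moments. Their rate corresponds to the diagonal case of Theorem~\ref{th2} below. It is also known in cosmology that anisotropy of a Gaussian field can appear as non-Gaussianity \citep{FM,HL}.

This paper determines exactly how much axial anisotropy can be detected from one full-sky realisation of a Gaussian field. No smoothness or boundedness of the covariance is assumed, and the axis, the spectrum and the range of dependence between multipoles are unknown. To our knowledge, even the order of the threshold was not known. The answer involves an effect that is specific to a single realisation. Differences between variances can partly conceal correlations, so the exact constant is the value of a semidefinite programme and cannot be found by counting parameters. We also show that a finite symmetry group does not suffice.

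\section{Theoretical background}\label{sec2}

This section fixes the notation and lists the known results used in the proofs.

Let $T(\cdot)$ be a real-valued zero-mean Gaussian field on $\mathbb S^2$. For a unit vector $\bm n$, let $a_{\ell m}=a_{\ell m}(\bm n)$ be its spherical harmonic coefficients in a coordinate system with the pole $\bm n$. The data are the coefficients with $1\le\ell\le L$. Their values in one coordinate system determine those in any other. Put $n_\ell:=2\ell+1$, $d_0:=1$, $d_m:=2$ for $m\ge1$, and
\[
\widehat C_\ell:=\frac1{n_\ell}\sum_{m=0}^{\ell}d_m|a_{\ell m}|^2,\qquad C_\ell:=\E\widehat C_\ell .
\]
These quantities do not depend on $\bm n$. We always assume that $C_\ell>0$ and write
\[
z_{\ell m}:=a_{\ell m}/\sqrt{C_\ell},\qquad y_{\ell m}:=|z_{\ell m}|^2,\qquad R_{\ell m}:=|a_{\ell m}|^2/\widehat C_\ell .
\]
Of these three arrays, only $R_{\ell m}$ is observable. As a function of $\bm n$, it is a spherical polynomial of degree at most $2\ell$.

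The field is axially symmetric about $\bm n$ if and only if coefficients with different orders $m$ are uncorrelated. In this case the vectors
\[
z^m:=(z_{\ell m})_{\max(m,1)\le\ell\le L},\qquad m=0,\dots,L,
\]
are independent. The vector $z^0$ is real and the others are proper complex Gaussian. Denote
\[
\Sigma^m:=\E z^m(z^m)^*=I+\Delta^m,\qquad \sigma_{\ell m}:=\Sigma^m_{\ell\ell}=1+\delta_{\ell m}.
\]
Then $\sum_md_m\delta_{\ell m}=0$ and
\begin{equation}\label{cov}
\Cov(y_{im},y_{jm})=\frac2{d_m}|\Sigma^m_{ij}|^2 .
\end{equation}
The vectors $y^m,R^m,\sigma^m,\delta^m$ are formed in the same way as $z^m$. The hypothesis $H_0$ of isotropy means that all $\Delta^m$ vanish. The subscript $0$ in $\PP_0$ and $\E_0$ refers to it.

We write $\|X\|_p$ for the $L^p$ norm of a random variable and $\|x\|$ for the Euclidean norm. For a homogeneous polynomial $P$ of degree $r$ in a centred Gaussian vector, the Wick product $\wick{P}$ is its projection on the $r$th Wiener chaos. The inner product of two Wick monomials is the sum, over all pairings of the factors of one with the factors of the other, of the products of their covariances, see \cite{Janson}. The following facts will be used.

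\begin{itemize}
\item[(G1)] If $X$ is a nonzero polynomial of degree at most $r$ in Gaussian variables, then $\|X\|_p\le(p-1)^{r/2}\|X\|_2$ for $p\ge2$, and $\PP(|X|>x\|X\|_2)\le\exp(-c_rx^{2/r})$ for $x\ge2$ \citep[Theorems 5.10 and 6.7]{Janson}.
\item[(G2)] For the same $X$ and $x>0$, $\PP(|X|\le x\|X\|_2)\le c_r'x^{1/r}$ \citep{CW}.
\item[(G3)] If $\Delta$ is a centred Gaussian Hermitian $k\times k$ matrix, then $\PP(\|\Delta\|_\op>x)\le2k\exp(-x^2/(2\|\E\Delta^2\|_\op))$ \citep[Section 4]{Tropp}.
\item[(G4)] If $F$ belongs to the fourth chaos of a standard Gaussian vector and has the symmetric kernel $f$, then $\Var(\|\nabla F\|^2)\le c\sum_{r=1}^3\|f\otimes_rf\|^2$, where $\otimes_r$ is the contraction of $r$ indices and $c$ is absolute \citep[Lemma 5.2.4]{NP}.
\end{itemize}

All limits are taken as $L\to\infty$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on a fixed accuracy parameter $\varepsilon$, but not on the field. The notation $O^*(x)$ means $O(x\log^cL)$ for some constant~$c$.

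\section{Unstructured non-isotropic model}\label{sec3}

This section defines the alternatives and states the main results.

\begin{definition}
The anisotropy of a field up to degree $L$ is
\[
\mathcal A_L:=\sum_{\ell,\ell'=1}^L\ \sum_{|m|\le\ell,\ |m'|\le\ell'}\left|\E\, z_{\ell m}\overline{z_{\ell'm'}}-\ind(\ell=\ell',\,m=m')\right|^2 .
\]
\end{definition}

This number is invariant under rotations and rescaling of multipoles, and it vanishes exactly when the observed part of the field is isotropic. Under axial symmetry, $\mathcal A_L=\sum_{m\ge0}d_m\|\Delta^m\|_\HS^2$.

\begin{definition}
For an integer $b\ge0$ and $\rho>0$, the class $\mathcal F_L(b,\rho,\bm n)$ consists of the Gaussian fields that are axially symmetric about $\bm n$, have $\mathcal A_L\ge\rho$, and satisfy $\Delta^m_{ij}=0$ for all $m$ and $|i-j|>b$. The union of these classes over $\bm n$ is denoted by $\mathcal F_L(b,\rho)$.
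\end{definition}

The value $b=0$ gives diagonal anisotropy with arbitrary variances. The value $b=L-1$ imposes nothing except axial symmetry. Throughout, $B:=b+1$.

\begin{definition}
A real symmetric matrix $v$ is $b$-admissible if $v-I$ is positive semidefinite and $v_{ij}\ge1$ for $0<|i-j|\le b$. Let $\vartheta(k,b)$ be the minimum of
\[
N(v):=\sum_{i\ne j}v_{ij}^2+\frac12\sum_iv_{ii}^2
\]
over the $b$-admissible $k\times k$ matrices. Define
\[
\Theta=\Theta_{L,b}:=\sum_{k=1}^L\vartheta(k,b),\qquad \rho_{L,b}:=4\sqrt{2\,\Theta_{L,b}\log L}.
\]
\end{definition}

The matrix $v$ with $(v-I)_{ij}=2(1-|i-j|/(2B))_+$ is admissible. Together with a count of the constrained entries, this gives
\begin{equation}\label{order}
\tfrac12k\min(k,B)\le\vartheta(k,b)\lesssim kB,\qquad \Theta\asymp L^2B\quad(0\le b<L),
\end{equation}
with absolute constants. Hence $\rho_{L,b}\asymp L\sqrt{B\log L}$. Explicit values are given in Section~\ref{sec5}.

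A test $\phi_L$ is a function of the data with values in $[0,1]$, the probability of rejection. It has level $\alpha$ if $\E_0\phi_L\le\alpha$ for every isotropic Gaussian field.

\begin{theorem}\label{th1}
Let $\alpha,\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] There are tests $\phi_L$ of level $\alpha$, which depend only on the variables $R_{\ell m}(\bm n)$, $\bm n\in\mathbb S^2$, such that
\[
\min_{0\le b<L}\ \inf_{\mathcal F_L(b,(1+\varepsilon)\rho_{L,b})}\E\phi_L\to1 .
\]
\item[(ii)] For every sequence $b=b_L\in\{0,\dots,L-1\}$ and all tests $\phi_L$ of level $\alpha$,
\[
\limsup_{L\to\infty}\ \inf_{\mathcal F_L(b,(1-\varepsilon)\rho_{L,b})}\E\phi_L\le\alpha .
\]
This remains true if the level is required for only one given spectrum.
\end{itemize}
\end{theorem}

The logarithmic factor is the price of the unknown axis.

\begin{theorem}\label{th2}
Let $\alpha\in(0,1)$, and let $\bm n$ and $b=b_L<L$ be known. If $\rho_L/(L\sqrt B)\to\infty$, some tests of level $\alpha$ have power tending to one uniformly on $\mathcal F_L(b,\rho_L,\bm n)$. If $\rho_L/(L\sqrt B)\to0$, the minimal power of any tests of level $\alpha$ on this class is at most $\alpha+o(1)$.
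\end{theorem}

Every infinite closed subgroup of $SO(3)$ contains all rotations about some axis, so Theorem~\ref{th1}(i) applies to the fields invariant under it. The other closed subgroups behave differently.

\begin{theorem}\label{th3}
Let $H\subset SO(3)$ be a fixed finite group and $\rho_L=o(L^2)$. The minimal power of any tests of level $\alpha$ over the $H$-invariant Gaussian fields with $\mathcal A_L\ge\rho_L$ is at most $\alpha+o(1)$.
\end{theorem}

\begin{remark}
In the model of \cite{KO}, a fixed nonconstant continuous $g$ gives $\mathcal A_L\asymp L^2$, which is far above the thresholds of Theorem~\ref{th1}. Their tests exploit the common profile and may be preferable when it is present and the axis is known. However, if all $\delta_{\ell m}$ vanish, each single multipole has its null distribution. Their score and cumulative-sum process then have zero means, however strongly the multipoles are correlated.
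\end{remark}

\section{Testing isotropy against axial anisotropy}\label{sec4}

This section constructs the test and then shows that it cannot be improved. Three auxiliary lemmas are proved in the appendices.

\subsection{Fourth-order scan test}\label{sec41}

\noindent{\bf Theoretical derivation of the test.}
We need nearly optimal admissible matrices with bounded entries. Fix $0<\varepsilon\le1/10$. Put $b^+:=b$ if $b<\varepsilon^{-3}$, and $b^+:=\lfloor(1+\varepsilon)b\rfloor$ otherwise.

\begin{lemma}\label{lem1}
There are an absolute constant $c_0$ and $M=M(\varepsilon)$ with the following property. For all $1\le k\le L$ and $0\le b<L$, some $b^+$-admissible $k\times k$ matrix $v$ satisfies
\[
|v_{ij}|\le M\,\ind(|i-j|\le MB),\qquad N(v)^{1/2}\le\vartheta(k,b)^{1/2}+c_0\varepsilon\sqrt{LB}.
\]
\end{lemma}

Fix $b$, and let $v^m$ be such a matrix with the same indices as $z^m$. Note that $\|v^m\|_\op\lesssim B$. With $\omega_m:=2/(d_m+2)$ and $1$ denoting the vector of ones, define
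\begin{gather*}
q_m(x):=(x-1)\T v^m(x-1)-\omega_m\sum_\ell v^m_{\ell\ell}x_\ell^2,\\
Q_m(\bm n):=q_m(R^m)+2(1-\omega_m)\sum_\ell\frac{v^m_{\ell\ell}R_{\ell m}^2}{n_\ell},\qquad Q(\bm n):=\sum_{m=0}^LQ_m(\bm n).
\end{gather*}

To explain this choice, consider the unobservable variable $q_m(y^m)$ for a field that is axially symmetric about $\bm n$, with $\Delta^m_{ij}=0$ for $|i-j|>b^+$. We omit the superscript $m$. By \eqref{cov}, $\omega_m\E y_\ell^2=\Var y_\ell$. Hence admissibility gives
\begin{equation}\label{mean}
\mu_m:=\E q_m(y)=\delta\T v\delta+\frac2{d_m}\sum_{i\ne j}v_{ij}|\Delta_{ij}|^2\ \ge\ \|\Delta\|_\HS^2 .
\end{equation}
Both terms are nonnegative, so
\begin{equation}\label{vdelta}
\|v\delta\|^2\lesssim B\mu_m,\qquad \max_\ell(v\delta)_\ell^2\lesssim\mu_m .
\end{equation}

Let $w$ be obtained from $v$ by multiplying its diagonal by $1-\omega_m$. Expanding $y_iy_j$ into Wick products and using $2(1-\omega_m)/d_m=\omega_m$, one obtains
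\begin{equation}\label{chaos}
q_m(y)=\mu_m+2(v\delta)\T(y-\sigma)+\frac4{d_m}\sum_{i\ne j}v_{ij}\Delta_{ij}\wick{\bar z_iz_j}+\wick{y\T wy}.
\end{equation}
We bound the variances of the three random terms using $|\Sigma_{ij}|^2\le2\cdot\ind(i=j)+2|\Delta_{ij}|^2$. By \eqref{cov} and \eqref{vdelta}, the first is $O(B\mu_m+\mu_m^2)$. The second is $O(\|\Sigma\|_\op^2\|\Delta\|_\HS^2)=O(\mu_m+\mu_m^2)$. Each pairing of $\wick{y_iy_j}$ with $\wick{y_ky_l}$ contributes at most $|\Sigma_{ik}\Sigma_{jl}|^2+|\Sigma_{il}\Sigma_{jk}|^2$. So the third is at most a constant multiple of
\[
\sum_{i,j,k,l}|v_{ij}v_{kl}|\,|\Sigma_{ik}|^2|\Sigma_{jl}|^2\lesssim LB+B\mu_m+\mu_m^2 .
\]
As $B\le L$, it follows that
\begin{equation}\label{var}
\Var q_m(y^m)\lesssim LB+\mu_m^2 .
\end{equation}

Under $H_0$, only the last term of \eqref{chaos} remains, and its variance is $2N(v^m)$ for $m\ge1$. Let $\varsigma^2$ be the null variance of $\sum_mq_m(y^m)$. By Lemma~\ref{lem1}, \eqref{order} and \eqref{var}, there is an absolute constant $c_1$ such that, for large $L$,
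\begin{equation}\label{sd}
\sqrt{2\Theta}\le\varsigma\le(1+c_1\varepsilon)\sqrt{2\Theta}.
\end{equation}

Let $\mathcal B$ consist of the terms smaller than $L$ of the sequence $b_0:=0$, $b_{j+1}:=b_j^++1$. It has $O(\log L)$ elements. Recall that $Q$, $Q_m$, $\varsigma$ and $B$ depend on $b$. The test statistic is
\[
\mathcal T_L:=\max_{b\in\mathcal B}\ \sup_{\bm n\in\mathbb S^2}\ \max\left\{\frac{|Q(\bm n)|}{2\varsigma\sqrt{\log L}},\ \max_m\frac{|Q_m(\bm n)|}{L^{3/4}B^{1/2}},\ \max_{\ell,m}\frac{R_{\ell m}(\bm n)}{\log^2L}\right\}.
\]
The last two terms detect anisotropy that is concentrated on a few orders or coefficients.

\medskip
\noindent{\bf Null distribution and finite-sample calibration.}
Under $H_0$, the multipoles divided by their norms are independent and uniformly distributed on unit spheres. The statistic is a function of these directions, so its null law does not depend on the spectrum and can be simulated. The test rejects when $\mathcal T_L$ exceeds the $(1-\alpha)$-quantile of this law. Thus it has level $\alpha$ for every $L\ge2$. We now show that
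\begin{equation}\label{null}
\PP_0(\mathcal T_L>1+\varepsilon)\to0 .
\end{equation}

\begin{lemma}\label{lem2}
Let $F=F_1+F_2$ be a function of a standard Gaussian vector. Suppose that each $F_i$ is a sum of at most $L+1$ elements of the fourth chaos, which have variances $O(L^{-1}\log L)$ and depend on mutually orthogonal projections of the vector. The projections may differ for $F_1$ and $F_2$. Then, uniformly in $0\le x\le10\log L$,
\[
\E\exp(\min(F,x))\le(1+o(1))\exp(\Var F/2).
\]
\end{lemma}

Fix $b$ and $\bm n$, and put $Z:=\sum_mq_m(y^m)/\varsigma$ and $x:=(2+\varepsilon/4)\sqrt{\log L}$. Apply Lemma~\ref{lem2} to $\pm xZ$ with the truncation level $x^2$. Markov's inequality gives $\PP_0(|Z|>x)\lesssim e^{-x^2/2}\le L^{-2-\varepsilon/2}$.

Under $H_0$, the ratios $\widehat C_\ell/C_\ell$ are independent of each other and of the directions. They have mean $1$ and variance $2/n_\ell$. Hence $Q_m$ and $R_{\ell m}$ are the conditional expectations of $q_m(y^m)$ and $y_{\ell m}$ given the directions. Jensen's inequality, H\"older's inequality and (G1) yield
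\[
\PP_0\bigl(|Q|>(x+1)\varsigma\bigr)\le\E_0(|Z|-x)_+\le\|Z\|_p\,\PP_0(|Z|>x)^{1-1/p}\lesssim L^{-2-\varepsilon/4}
\]
for a large fixed $p$. Similarly, $\|Q_m\|_p=O(\sqrt{LB})$ and $\|R_{\ell m}\|_p=O(1)$ for each fixed $p$. So the probability that one of the last two terms in $\mathcal T_L$ exceeds $1$ at a given axis decays faster than any power of~$L$.

All the functions of $\bm n$ involved are spherical polynomials of degree at most $4L$. By Bernstein's inequality on great circles, the supremum of the modulus of each of them is at most $(1-\varepsilon/4)^{-1}$ times its maximum on an $\varepsilon/(16L)$-net. There is such a net with $O(L^2)$ points. The union bound over the net and $\mathcal B$ proves \eqref{null}.

\medskip
\noindent{\bf Consistency of the test.}
The main difficulty is to control the effect of replacing $C_\ell$ by $\widehat C_\ell$ without any bound on the covariance.

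\begin{proposition}\label{prop1}
Let $b=b_L<L$ and $\rho/(L\sqrt B)\to\infty$. With probability tending to one, uniformly on $\mathcal F_L(b^+,\rho,\bm n)$, at least one of the following inequalities holds at the axis $\bm n$:
\[
\max_{\ell,m}R_{\ell m}\ge2\log^2L,\qquad \max_m|Q_m|\ge2L^{3/4}B^{1/2},\qquad Q\ge(1-\varepsilon)\rho/2 .
\]
\end{proposition}

\begin{proof}
Take any sequence of fields from these classes. By \eqref{mean}, $\mu:=\sum_m\mu_m\ge\rho/2$. Passing to subsequences, we may assume that the same one of the three cases below occurs for all $L$. Put $\eta_\ell:=\widehat C_\ell/C_\ell-1$, so that $R_{\ell m}=y_{\ell m}/(1+\eta_\ell)$.

\emph{Case 1: some $\sigma_{\ell m}>\log^4L$.} By (G2) and Markov's inequality, $y_{\ell m}\ge\sigma_{\ell m}/\sqrt{\log L}$ and $1+\eta_\ell\le\sqrt{\log L}$ with probability tending to one. Then $R_{\ell m}\ge\log^3L$.

In the other two cases, all $\sigma_{\ell m}\le\log^4L$, and hence all $|\Delta^m_{ij}|=O^*(1)$. We first derive bounds common to both cases. Put
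\[
s_\ell:=\frac1{n_\ell}\sum_md_m\sigma_{\ell m}^2=1+\frac1{n_\ell}\sum_md_m\delta_{\ell m}^2 .
\]
Then $\E\eta_\ell^2=2s_\ell/n_\ell$. Since $s_\ell^2-1=O^*((s_\ell-1)^{1/2})$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{s}
\sum_\ell s_\ell\le\sum_\ell s_\ell^2\le L+O^*(\sqrt\mu).
\end{equation}
Let $\Omega$ be the event that $y_{\ell m}\le\log^6L$ and $|\eta_\ell|\le n_\ell^{-1/2}\log^6L$ for all $\ell,m$. By (G1), $\PP(\Omega)\to1$. Pointwise bounds below hold on $\Omega$, while expectations are unconditional.

Write $e_{\ell m}:=R_{\ell m}-y_{\ell m}=\xi_\ell y_{\ell m}$, where $\xi_\ell:=-\eta_\ell/(1+\eta_\ell)$. For $\ell>\ell_0:=\log^{13}L$, we have $|\xi_\ell|\le2|\eta_\ell|$ and $|\xi_\ell+\eta_\ell|\le2\eta_\ell^2$. As $R_{\ell m}\le n_\ell$, the bound $|e_{\ell m}|=O^*(n_\ell^{-1/2})$ holds for all $\ell$. Moreover,
\begin{equation}\label{diff}
q_m(R^m)-q_m(y^m)=2\sum_\ell e_{\ell m}G_{\ell m}+(e^m)\T v^me^m-\omega_m\sum_\ell v^m_{\ell\ell}e_{\ell m}^2,
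\end{equation}
where $G_{\ell m}:=(v^m(y^m-1))_\ell-\omega_mv^m_{\ell\ell}y_{\ell m}$. Define
\[
\pi_{\ell m}:=(v^m\delta^m)_\ell^2+\sum_{|i-\ell|\le MB}\ \sum_{|j-\ell|\le MB}|\Delta^m_{ij}|^2 .
\]
Then \eqref{cov} and \eqref{vdelta} imply
\begin{equation}\label{G}
\E G_{\ell m}^2\lesssim B+\pi_{\ell m},\qquad \sum_\ell\pi_{\ell m}\lesssim B\mu_m .
\end{equation}

\emph{Case 2: some $\mu_m>L^{5/6}B^{1/2}$.} As $\|e^m\|=O^*(1)$, \eqref{diff} gives $|Q_m-q_m(y^m)|=O^*(\|G^m\|+B)$. By \eqref{G},
\[
\E(\|G^m\|+B)^2\lesssim B(L+\mu_m)\lesssim L^{-1/3}\mu_m^2 .
\]
Since $\|q_m(y^m)\|_2\ge\mu_m$, (G2) shows that $|q_m(y^m)|\ge\mu_m/\log L$ with probability tending to one. Hence, with probability tending to one, $|Q_m|\ge\mu_m/(2\log L)\ge2L^{3/4}B^{1/2}$.

\emph{Case 3: all $\mu_m\le L^{5/6}B^{1/2}$.} By \eqref{var} and independence, the variance of $\sum_mq_m(y^m)$ is $O(L^2B+\mu\max_m\mu_m)=o(\mu^2)$. Also, $Q_m\ge q_m(R^m)$, and the middle term in \eqref{diff} is nonnegative. It therefore suffices to show that
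\[
\sum_{\ell,m}e_{\ell m}^2=o_P(\mu)\qquad\mbox{and}\qquad\sum_{\ell,m}e_{\ell m}G_{\ell m}=o_P(\mu).
\]
We use repeatedly that $L\sqrt B=o(\mu)$, and so $B=o(L^{-1/2}\mu)$. The terms with $\ell\le\ell_0$ contribute $O^*(B)$ and will be omitted. By \eqref{s},
\[
\E\sum_{\ell,m}\eta_\ell^2y_{\ell m}^2\lesssim\sum_\ell s_\ell^2=o(\mu),
\]
where H\"older's inequality and (G1) were used to separate the factors. This settles the first sum.

The second sum is $\sum_\ell\xi_\ell S_\ell$, where $S_\ell:=\sum_my_{\ell m}G_{\ell m}$ has independent summands. By (G1) and \eqref{G}, $\Var S_\ell\lesssim Bn_\ell s_\ell+O^*(\sum_m\pi_{\ell m})$. Therefore,
\[
\E\sum_\ell|\eta_\ell|\,|S_\ell-\E S_\ell|\lesssim\sqrt B\sum_\ell s_\ell+O^*(\sqrt{B\mu})\le L\sqrt B+O^*(\sqrt{B\mu})=o(\mu).
\]
It remains to consider $\sum_\ell\xi_\ell\E S_\ell$. By \eqref{cov},
\begin{equation}\label{ES}
\E S_\ell=\sum_m\sigma_{\ell m}(v^m\delta^m)_\ell+\sum_m\frac2{d_m}\sum_{j\ne\ell}v^m_{\ell j}|\Delta^m_{\ell j}|^2 .
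\end{equation}
The second term of \eqref{ES} contributes $O^*(W)$, where $W:=\sum_{\ell,j,m}n_\ell^{-1/2}|\Delta^m_{\ell j}|^2$. Splitting this sum at $\ell=L^{1/4}$ gives
\[
W\le O^*(L^{3/8}B)+L^{-1/8}\mu=O^*(L^{-1/8}\mu).
\]

The first term of \eqref{ES} contributes $\sum_m(x^m)\T v^m\delta^m$, where $x_{\ell m}:=\xi_\ell\sigma_{\ell m}\ind(\ell>\ell_0)$. Its square is at most $\mu\sum_m(x^m)\T v^mx^m$. Write $\xi_\ell=(\xi_\ell+\eta_\ell)-\eta_\ell$ and split $x$ accordingly. The first part has entries $O^*(n_\ell^{-1})$, so its quadratic form is $O^*(B)$. For the second part, note that
\[
0\le\Cov(\eta_\ell,\eta_j)\le\frac4{n_\ell n_j}\sum_m|\Delta^m_{\ell j}|^2,\qquad \ell\ne j .
\]
So the expectation of its quadratic form is at most
\[
M\sum_{\ell,j}\Cov(\eta_\ell,\eta_j)\sum_m\sigma_{\ell m}\sigma_{jm}\lesssim\sum_\ell s_\ell^2+O^*(W)=o(\mu).
\]
Thus this contribution is also $o_P(\mu)$, and $Q\ge\mu(1-o_P(1))$.
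\end{proof}

Now let $0\le b'<L$, and choose $b\in\mathcal B$ with $b\le b'\le b^+$. Then $\rho_{L,b'}\ge\rho_{L,b}$. Take an absolute constant $c_2$ such that $(1-\varepsilon)(1+c_2\varepsilon)>(1+\varepsilon)(1+c_1\varepsilon)$. Proposition~\ref{prop1} and \eqref{sd} show that $\PP(\mathcal T_L>1+\varepsilon)\to1$ on $\mathcal F_L(b',(1+c_2\varepsilon)\rho_{L,b'})$, uniformly in the field and in $b'$. By \eqref{null}, the critical value is eventually at most $1+\varepsilon$. As $\varepsilon$ is arbitrary, Theorem~\ref{th1}(i) follows.

\subsection{Optimality of the test}\label{sec42}

We construct a prior on the alternatives whose mixture is close to the null law. By rescaling, the null spectrum can be taken as $C_\ell=1$, $\ell\le L$. In this subsection, $z_{\ell m}$ and $y_{\ell m}$ stand for $a_{\ell m}$ and $|a_{\ell m}|^2$.

\medskip
\noindent{\bf Least favourable fields.}
Fix $\varepsilon\in(0,1/2)$ and an axis $\bm n$. Let $t\le2\sqrt{\log L}$ be positive and bounded away from zero, and put
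\[
\kappa:=t\sqrt{2/\Theta},\qquad L_0:=\lceil L^{1-\varepsilon/2}\rceil,\qquad \tau:=L^{1/20}\max(B,L^{1/2})^{-1/2}.
\]
Then $L^{-9/20}\le\tau\le L^{-1/5}$. For each $1\le m\le L-L_0$, we perturb the covariance matrix of the vector $z=(z_{\ell m})_{m+L_0\le\ell\le L}$, whose dimension is $k=L-L_0-m+1$. The other coefficients keep their null law.

Let $v$ attain $\vartheta=\vartheta(k,b)$, and let $w$ be $v$ with its diagonal halved. The gradient of $N$ at $v$ is $2w$, and the programme is strictly feasible. By the Karush--Kuhn--Tucker conditions, $\kappa w=U+V$, where $V$ is positive semidefinite, and $U$ is symmetric, has nonnegative entries and vanishes outside $0<|i-j|\le b$. Complementary slackness gives
\[
\sum_{i,j}U_{ij}+\tr V=\tr((U+V)v)=\kappa\vartheta .
\]
By \eqref{order}, $\|U+V\|_\HS\le\kappa\sqrt\vartheta=O^*(L^{-1/2})$. By the Perron--Frobenius theorem, $\|U\|_\op$ is the largest eigenvalue of $U$, which does not exceed that of $U+V$. Hence
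\begin{equation}\label{UV}
\|U\|_\op+\|V\|_\op=O^*(L^{-1/2}),\qquad \tr V=\tr(U+V)=O^*(1).
\end{equation}

The row sums $r_i$ of $U$ therefore satisfy $r_i=O^*(\sqrt{B/L})$ and $\sum_ir_i^2=O^*(1)$. In both $U$ and $V$, replace by zeros the rows and columns with $r_i>\tau$, and keep the notation. This preserves \eqref{UV}. If $B\le L^{1/2}$, nothing is removed for large $L$. Otherwise, the mass $\sum U_{ij}+\tr V$ decreases by at most $2\sum r_i^2/\tau+\tr V=O^*(L^{-1/20}\sqrt B)$. Denote the remaining mass by $\nu_m$. By \eqref{order},
\begin{equation}\label{mass}
\sum_m\nu_m=(1+o(1))\kappa\Theta,\qquad \nu_m=O^*(\sqrt B),\qquad \tau\nu_m=O^*(L^{1/20}).
\end{equation}

Let $\Delta$ be a centred Gaussian Hermitian matrix whose diagonal has the covariance matrix $V$. Its entries above the diagonal are proper complex Gaussian with $\E|\Delta_{ij}|^2=U_{ij}$, independent of each other and of the diagonal. Then $\E\|\Delta\|_\HS^2=\nu_m$. For large $L$, the diagonal matrix $\E\Delta^2$ has norm at most $2\tau$. Also, by \eqref{UV}, the covariance operator of $\Delta$ with respect to the Hilbert--Schmidt inner product has norm at most $\tau$. By (G3),
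\begin{equation}\label{bad}
\PP(\|\Delta\|_\op>1/4)\le2L\exp(-L^{1/5}/64).
\end{equation}
Under the prior, $z$ has the covariance matrix $I+\Delta$, with $\Delta$ conditioned on $\|\Delta\|_\op\le1/4$, independently for different $m$. We write $\overline\E$ for the expectation over the conditioned matrices.

By \eqref{bad}, the conditioning can be ignored when computing the anisotropy in probability. The variable $X:=2\sum_m\|\Delta^m\|_\HS^2$ has mean $(2+o(1))\kappa\Theta\gtrsim L$ and variance $O(\tau\E X)$. The spectrum of the perturbed field is $C_\ell=1+2n_\ell^{-1}\sum_m\Delta^m_{\ell\ell}$. By \eqref{UV}, $\max_\ell|C_\ell-1|\to0$ in probability, and $X':=\sum_\ell n_\ell(C_\ell-1)^2$ has mean $O^*(L^{1/2})$. The triangle inequality gives $\sqrt{\mathcal A_L}\ge(\sqrt X-\sqrt{X'})/\max_\ell C_\ell$. Thus, under the prior,
\begin{equation}\label{Aprior}
\mathcal A_L\ge(1-o_P(1))\,2t\sqrt{2\Theta}.
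\end{equation}

\medskip
\noindent{\bf Likelihood ratio for one order.}
Let $\lambda_\Delta$ be the likelihood ratio of $z$ with the covariance matrix $I+\Delta$ to its null law. Put
\[
u=u^m:=U+V,\qquad h_m:=\tfrac12\wick{y\T uy},
\]
where Wick products and norms now refer to the null law. Then
\begin{equation}\label{t0}
\|h_m\|_2^2=\frac12\sum_{i\ne j}u_{ij}^2+\sum_iu_{ii}^2\le\frac{\kappa^2\vartheta}2\lesssim\frac{\log L}L,\qquad t_0^2:=\sum_m\|h_m\|_2^2\le t^2 .
\end{equation}

\begin{proposition}\label{prop2}
Uniformly in $m$, $\ \|\overline\E\lambda_\Delta-1-h_m\|_2=O^*(L^{-1})$.
\end{proposition}

\begin{proof}
For Hermitian matrices of norm less than one, Gaussian integration gives
\[
\E_0\lambda_\Delta\lambda_{\Delta'}=\det(I-\Delta\Delta')^{-1},\qquad \E_0\bigl(\lambda_\Delta e^{2\operatorname{Re}x^*z-\|x\|^2}\bigr)=e^{x^*\Delta x},\quad x\in\mathbb C^k .
\]
The second identity shows that the chaos expansion is $\lambda_\Delta=\sum_{r\ge0}\lambda_{\Delta,r}$, where $\lambda_{\Delta,r}:=\wick{(z^*\Delta z)^r}/r!$. By the first identity and homogeneity, for every Hermitian $\Delta$ the number $\|\lambda_{\Delta,r}\|_2^2$ is the coefficient of $s^r$ in $\det(I-s\Delta^2)^{-1}$. So it is at most $\|\Delta\|_\HS^{2r}$. Put $K:=L^{1/10}$.

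\emph{Terms with $r\le K$.} For a fixed $z$ and the unconditioned $\Delta$, the variable $z^*\Delta z$ is centred normal with variance $y\T uy$. Hence the average of $\lambda_{\Delta,r}$ over this $\Delta$ vanishes for odd $r$ and equals $\wick{(y\T uy/2)^j}/j!$ for $r=2j$. The values $j=0,1$ give $1+h_m$. In general, the kernel of $\wick{(y\T uy/2)^j}$ is the symmetrised $j$th tensor power of the kernel of $h_m$. Since $(4j)!\le4^{4j}(j!)^4$, the $j$th term has norm at most
\[
\frac{\sqrt{(4j)!}}{j!}\left(\frac{\|h_m\|_2}{\sqrt{24}}\right)^j\le(4j\|h_m\|_2)^j .
\]
The sum of these bounds over $2\le j\le K/2$ is $O^*(L^{-1})$. Next, $\E\|\Delta\|_\HS^{2r}\le(2r\nu_m)^r$. By the Cauchy--Schwarz inequality and \eqref{bad}, the conditioning changes the average of each $\lambda_{\Delta,r}$, $r\le K$, by at most $\exp(-L^{1/5}/128+O(K\log L))$ in norm. This is negligible.

\emph{Terms with $r>K$.} Let $\Delta'$ be an independent copy of $\Delta$. By homogeneity,
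\[
\sum_r2^r\|\overline\E\lambda_{\Delta,r}\|_2^2=\overline\E\det(I-2\Delta\Delta')^{-1}\le\overline\E\exp\bigl(2\tr(\Delta\Delta')+4\|\Delta\Delta'\|_\HS^2\bigr).
\]
The inequality follows from the series for the logarithm and $\|2\Delta\Delta'\|_\op\le1/8$. A nonnegative quadratic form $Y$ in standard normal variables with eigenvalues at most $1/4$ satisfies $\E e^Y\le e^{2\E Y}$. So, for a fixed $\Delta'$ with $\|\Delta'\|_\op\le1/4$ and the unconditioned $\Delta$,
\[
\E e^{4\tr(\Delta\Delta')}\le e^{8\tau\|\Delta'\|_\HS^2},\qquad \E e^{8\|\Delta\Delta'\|_\HS^2}\le e^{32\tau\|\Delta'\|_\HS^2}.
\]
Apply the Cauchy--Schwarz inequality and then integrate over $\Delta'$ in the same way. Each conditioning costs a factor of at most $2$. By \eqref{mass},
\[
\sum_{r>K}\|\overline\E\lambda_{\Delta,r}\|_2^2\le4\cdot2^{-K}e^{40\tau\nu_m}=\exp\bigl(-L^{1/10}\log2+O^*(L^{1/20})\bigr),
\]
which is also negligible.
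\end{proof}

\begin{remark}
To leading order, the mixture depends on the prior only through $U+V$. Negative entries of $V$ can therefore cancel part of $U$. This is how differences between variances conceal correlations.
\end{remark}

Let $\Lambda_{\bm n}$ be the product over $m$ of the ratios $\overline\E\lambda_{\Delta^m}$. Put $\bar h_m:=\min(h_m,1)$ and $\tilde\lambda_m:=e^{\bar h_m}/\E_0e^{\bar h_m}$. By (G1) and \eqref{t0}, $\PP_0(|h_m|>1/10)$ decays faster than any power of $L$. Taylor's formula and (G1) then give
\begin{equation}\label{taylor}
\|\tilde\lambda_m-1-h_m\|_2=O^*(L^{-1}),\qquad \log\E_0e^{\bar h_m}=\tfrac12\|h_m\|_2^2+O^*(L^{-3/2}).
\end{equation}
For $x,x'\ge0$, the number $(\sqrt x-\sqrt{x'})^2$ is at most $|x-x'|$, and at most $2(x-x')^2$ if $x'\ge1/2$. So Proposition~\ref{prop2} shows that the squared Hellinger distance between $\overline\E\lambda_{\Delta^m}$ and $\tilde\lambda_m$ is $O^*(L^{-2})$. Squared Hellinger distances are subadditive over products. Hence $\|\Lambda_{\bm n}-\widetilde\Lambda_{\bm n}\|_1\to0$, where
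\[
\widetilde\Lambda_{\bm n}:=\prod_m\tilde\lambda_m=\exp\bigl(\bar F_{\bm n}-t_0^2/2+o(1)\bigr),\qquad \bar F_{\bm n}:=\sum_m\bar h_m\le F_{\bm n}:=\sum_mh_m .
\]
By rotational invariance of the null law, these errors do not depend on $\bm n$.

\medskip
\noindent{\bf Averaging over axes.}
Let $d^\ell_{mm'}(\theta)$ be the Wigner coefficients of a rotation that moves the pole by the angle $\theta$.

\begin{lemma}\label{lem3}
If $0\le m<\ell$, $|m'|\le\ell$ and $0<\theta<\pi$, then $|d^\ell_{mm'}(\theta)|^2\lesssim((\ell-m)\sin\theta)^{-1/5}$.
\end{lemma}

Take $t:=2(1-\varepsilon)\sqrt{\log L}$. In a cap of radius $\pi/4$, choose a set $\mathcal N$ of $|\mathcal N|\asymp L^{2-2\varepsilon}$ axes with mutual angles at least $L^{\varepsilon-1}$. Let $\bm n\ne\bm n'$ be two of them, at the angle $\theta$. Under $H_0$, for $m,m'\ge1$,
\[
p^\ell_{mm'}:=\Cov\bigl(y_{\ell m}(\bm n),y_{\ell m'}(\bm n')\bigr)=|d^\ell_{mm'}(\theta)|^2+|d^\ell_{m,-m'}(\theta)|^2 .
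\]
The row and column sums of $p^\ell$ are at most one. By Lemma~\ref{lem3}, $p^\ell_{mm'}\lesssim L^{-\varepsilon/10}$ when $\ell-m\ge L_0$. Different multipoles are independent, so the pairing formula, the Schur test and \eqref{t0} give
\begin{equation}\label{decor}
|\Cov(F_{\bm n},F_{\bm n'})|\lesssim\sum_{i,j}\sum_{m,m'}|u^m_{ij}u^{m'}_{ij}|\,p^i_{mm'}p^j_{mm'}\lesssim L^{-\varepsilon/10}\sum_m\|u^m\|_\HS^2\to0 .
\end{equation}

We finish with the truncated second moment method, see \cite{IS}. Let
\[
Y_{\bm n}:=\widetilde\Lambda_{\bm n}\,\ind\bigl(\bar F_{\bm n}\le t_0^2+\log^{3/4}L\bigr).
\]
By \eqref{taylor}, under the product law with density $\widetilde\Lambda_{\bm n}$ the variable $\bar F_{\bm n}$ has mean $t_0^2+o(1)$ and variance $O(\log L)$. Thus $\E_0Y_{\bm n}\to1$ and $\|\widetilde\Lambda_{\bm n}-Y_{\bm n}\|_1\to0$. The truncation gives
\[
\E_0Y_{\bm n}^2\le\exp\bigl(t_0^2/2+o(\log L)\bigr)\le L^{2(1-\varepsilon)^2+o(1)}=o(|\mathcal N|).
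\]
For $\bm n\ne\bm n'$, Lemma~\ref{lem2} and \eqref{decor} yield, uniformly over the pairs,
\[
\E_0Y_{\bm n}Y_{\bm n'}\le e^{-t_0^2+o(1)}\,\E_0\exp\bigl(\min(F_{\bm n}+F_{\bm n'},10\log L)\bigr)\le1+o(1).
\]
Therefore the average of $Y_{\bm n}$ over $\mathcal N$ tends to $1$ in $L^2$, and the average of $\Lambda_{\bm n}$ tends to $1$ in $L^1$.

So, if the axis is drawn uniformly from $\mathcal N$ and the field from the corresponding prior, the average power of any test of level $\alpha$ is at most $\alpha+o(1)$. By \eqref{Aprior}, this field belongs to $\mathcal F_L(b,(1-2\varepsilon)\rho_{L,b})$ with probability tending to one. This proves Theorem~\ref{th1}(ii).

\subsection{Known axis and finite symmetry groups}\label{sec43}

\noindent{\bf Known axis.}
Reject $H_0$ if $Q(\bm n)>\varsigma\sqrt{2/\alpha}$ or one of the first two inequalities in Proposition~\ref{prop1} holds. Since $\E_0Q^2\le\varsigma^2$, the null bounds of Section~\ref{sec41} show that this test has level $\alpha$ for large $L$. As $\varsigma\asymp L\sqrt B$, Proposition~\ref{prop1} gives the first part of Theorem~\ref{th2}.

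For the second part, use the prior of Section~\ref{sec42} with a fixed $t>0$. By \eqref{Aprior}, it gives mass $1-o(1)$ to $\mathcal F_L(b,\rho_L,\bm n)$. By Proposition~\ref{prop2},
\[
\E_0(\Lambda_{\bm n}-1)^2\le\prod_m\bigl(1+2\|h_m\|_2^2+O^*(L^{-2})\bigr)-1\le e^{2t^2}-1+o(1).
\]
The minimal power is thus at most $\alpha+(e^{2t^2}-1)^{1/2}+o(1)$, and $t$ is arbitrary.

\medskip
\noindent{\bf Finite symmetry groups.}
The character of a fixed nontrivial rotation on the $\ell$th multipole is bounded in $\ell$. So the real $H$-invariant functions of degrees $1,\dots,L$ form a space of dimension $L^2/|H|+O(L)$. Take a subspace $\mathcal V$ of it of dimension $2k\asymp L^2$, and let $\Pi$ be the projection on a uniformly random $k$-dimensional subspace of $\mathcal V$. Consider the $H$-invariant covariance $I+\Delta$, where
\[
\Delta:=s(2\Pi-I_{\mathcal V}),\qquad s^2:=2\rho_L/k\to0,\qquad \|\Delta\|_\HS^2=4\rho_L .
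\]
The traceless symmetric operators on $\mathcal V$ form an irreducible representation of the orthogonal group of $\mathcal V$, of dimension $k(2k+1)-1$. So $\Delta$ has a scalar covariance on this space. The sum $\sum_\ell n_\ell(C_\ell-1)^2$ is the squared norm of the projection of $\Delta$ on a fixed $L$-dimensional space, and its mean is therefore $O(\rho_LL^{-3})$. As in \eqref{Aprior}, $\mathcal A_L\ge\rho_L$ with probability tending to one.

Under the mixture, the component of the data in $\mathcal V$ is spherically symmetric. Its squared norm has the law of $(1+s)\chi^2_k+(1-s)\tilde\chi^2_k$ with independent terms. This is also the law of $(1+s\zeta)\chi^2_{2k}$, where $(1+\zeta)/2$ is an independent $\operatorname{Beta}(k/2,k/2)$ variable. Hence the component is a mixture of the normal laws with covariances $(1+s\zeta)I_{\mathcal V}$. By convexity, its Kullback--Leibler divergence from the null law is at most $ks^2\E\zeta^2=ks^2/(k+1)\to0$. The orthogonal component is independent of it and has its null law. Pinsker's inequality completes the proof of Theorem~\ref{th3}.

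\section{Explicit values of the thresholds}\label{sec5}

This section evaluates $\rho_{L,b}$ in the main cases.

For diagonal anisotropy, the optimal matrix is $I$, so $\Theta_{L,0}=L(L+1)/4$. For unrestricted axial symmetry, the matrix $I+11\T$ shows that $k^2-k/2\le\vartheta(k,L-1)\le k^2+k$. Therefore,
\[
\rho_{L,0}\sim\sqrt{8L^2\log L},\qquad \rho_{L,L-1}\sim\sqrt{\tfrac{32}3L^3\log L}.
\]
With the weights $I+11\T$, the main term of $Q$ is $\sum_m\bigl(\sum_\ell(R_{\ell m}-1)\bigr)^2$. So, in the unrestricted case, it suffices to pool the normalised powers over each order $m$ and measure the overdispersion of the totals.

For $b=o(L)$, the programme reduces to an extremal problem for Fourier series. Let
\[
\gamma_b:=\inf\Bigl\{\tfrac12(1+f_0)^2+2\sum_{j\ge1}f_j^2\Bigr\},
\]
where the infimum is over the even nonnegative square-integrable functions $f(x)=\sum_{j\in\mathbb Z}f_je^{\mathrm ijx}$ with $f_1,\dots,f_b\ge1$. Each such $f$ gives the admissible matrix $I+(f_{i-j})$. Conversely, for $k>b$, an admissible $v$ gives the function $(k-b)^{-1}\sum_{i,j}(v-I)_{ij}e^{\mathrm i(i-j)x}$, which satisfies the constraints. By the Cauchy--Schwarz inequality,
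\[
k^{-1}(k-b)^2\gamma_b\le\vartheta(k,b)\le k\gamma_b .
\]
Together with \eqref{order}, this shows that $\rho_{L,b}\sim4L\sqrt{\gamma_b\log L}$ when $b=o(L)$.

The semidefinite constraint already matters for $b=1$. The objective equals $\|f\|^2+\frac12+f_0-\frac12f_0^2$, where $\|f\|^2:=\sum_jf_j^2$. Also, $1\le f_1\le\|f\|\,\|\cos_+\|=\|f\|/2$. So the objective is at least $9/2$ if $f_0\le2$, and its original form gives the same bound if $f_0>2$. The choice $f=4\cos_+$ gives an upper bound, and
\[
4.5\le\gamma_1\le\frac92+\frac4\pi-\frac8{\pi^2}<4.97 .
\]
If the semidefinite constraint were replaced by $v_{ii}\ge1$, which corresponds to perturbing all entries of the covariance independently, the value would be $5/2$. The true threshold is therefore more than $34\%$ higher than such perturbations suggest.

\section{Conclusion}\label{sec6}

One full-sky realisation of a Gaussian field is enough to test isotropy against the whole class of axially symmetric covariances, although this class has many more parameters than there are observations. The detection threshold was found with its exact constant for every range of dependence between multipoles. It is attained by a fourth-order statistic that requires no knowledge of the axis, the spectrum or this range. Among the closed proper subgroups of rotations, exactly the infinite ones allow uniform detection of anisotropy that vanishes relative to the number of coefficients.

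The results rely on Gaussianity, and the test can also react to non-Gaussian isotropic fields. They are asymptotic, apart from the control of the level, and no simulations are reported here. It would be useful to study the power for moderate $L$, to allow for masks and inhomogeneous noise, and to determine whether the axis can be estimated consistently at the same threshold.

\appendix

\section{Construction of the weights}\label{appA}

This appendix proves Lemma~\ref{lem1}. Note that $N^{1/2}$ is a norm and $N(x)\le\|x\|_\HS^2\le2N(x)$. If $b\ge\varepsilon^{-3}$ and $k\le b$, take $v=I+11\T$. It suffices because $N(v)=k^2+k$ and $\vartheta\ge k^2-k/2$. In the other cases, let $I+p$ be optimal. We modify $p$ in three steps, each of which preserves positive semidefiniteness.

\emph{Averaging.} If $b<\varepsilon^{-3}$, put $p':=p$ and call each single index a cell. Otherwise $k>b$, and we put
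\[
h:=\lfloor\varepsilon b\rfloor\ge\varepsilon^{-2}/2,\qquad h':=\lceil(1+5\varepsilon)h\rceil\le(1+6\varepsilon)h,\qquad q:=\lfloor k/h\rfloor .
\]
Then $k\le qh'\le2k$. Let $I_1,\dots,I_q$ be consecutive intervals of length $h$ in $\{1,\dots,k\}$. Divide $\{1,\dots,qh'\}$ into consecutive cells $I'_1,\dots,I'_q$ of length $h'$. On $I'_r\times I'_s$, define $p'$ as the average of $p$ over $I_r\times I_s$.

If $I'_r\times I'_s$ contains a pair with $|i-j|\le b^+$, all pairs in $I_r\times I_s$ differ by at most $b^+h/h'+2h\le b$. Then $p'\ge1$ on $I'_r\times I'_s$. For $r=s$, this also uses $p_{ii}+p_{jj}\ge2p_{ij}\ge2$ for distinct $i,j\in I_r$. The linear map $p\mapsto p'$ multiplies the Hilbert--Schmidt norm by at most $h'/h$, and that of a diagonal matrix by at most $h^{-1/2}h'/h$. Therefore,
\[
N(I+p')^{1/2}\le\sqrt k+(1+6\varepsilon)\bigl(1+\sqrt{2/h}\bigr)\sqrt\vartheta\le\sqrt\vartheta+c\,\varepsilon\sqrt{LB}
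\]
with an absolute $c$.

\emph{Removing large entries.} In both cases, the cells have length $\asymp B$, and $p'$ is constant on products of cells. Call a cell bad if its diagonal value exceeds $M_0$. Since $\|p'\|_\HS^2\lesssim LB$, there are $O(L/(BM_0^2))$ bad cells. Replace their rows and columns by zeros. This does not increase $N(I+p')$, and by positive semidefiniteness the remaining entries have modulus at most $M_0$.

For each bad cell, add the all-ones matrix on its $b^+$-neighbourhood. This restores the constraints. Each index lies in $O(1)$ such neighbourhoods, so the added matrix has bounded entries and squared norm $O(LB/M_0^2)$. The latter is at most $\varepsilon^2LB$ for a suitable $M_0=M_0(\varepsilon)$.

\emph{Tapering.} Multiply the result entrywise by the positive semidefinite matrix with entries
\[
(1-\varepsilon)^{-1}\bigl(1-\varepsilon|i-j|/(2B)\bigr)_+ .
\]
They are at least $1$ for $|i-j|\le b^+\le2B$, never exceed $(1-\varepsilon)^{-1}$, and vanish for $|i-j|\ge2B/\varepsilon$. Adding $I$ and restricting to the first $k$ indices gives the required matrix. \qed

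\section{Exponential bound in the fourth chaos}\label{appB}

This appendix proves Lemma~\ref{lem2} by a truncated form of the integration by parts argument of \cite{NV}.

Let $f$, $f_i$ and $f_{im}$ be the kernels of $F$, $F_i$ and the summands of $F_i$. By the orthogonality of the projections, for $r=1,2,3$,
\[
\|f_i\otimes_rf_i\|^2=\sum_m\|f_{im}\otimes_rf_{im}\|^2\le\sum_m\|f_{im}\|^4=O^*(L^{-1}).
\]
The number $\|f\otimes_rf\|^{1/2}$ is the Schatten $4$-norm of $f$, viewed as a matrix whose columns are indexed by $r$ of its arguments. By the triangle inequality, the same bound holds for $f=f_1+f_2$.

Put $\Gamma:=\|\nabla F\|^2/4$. Then $\E\Gamma=\Var F$, and $\Var\Gamma=O^*(L^{-1})$ by (G4). As $\Gamma$ is a polynomial of degree six, (G1) gives
\[
\E\bigl(\Gamma-\Var F-L^{-1/4}\bigr)_+=O(L^{-11}).
\]
Let $\psi(s):=\E e^{s\min(F,x)}$, $0\le s\le1$. Since $F$ is an eigenfunction of the Ornstein--Uhlenbeck operator with eigenvalue $-4$, Gaussian integration by parts yields
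\[
\psi'(s)\le\E\bigl(Fe^{s\min(F,x)}\bigr)=s\,\E\bigl(\Gamma e^{sF}\ind(F<x)\bigr)\le s\bigl(\Var F+L^{-1/4}\bigr)\psi(s)+O(L^{-1}).
\]
Gronwall's inequality and $\psi(0)=1$ complete the proof. \qed

\section{Bound for the rotation coefficients}\label{appC}

This appendix proves Lemma~\ref{lem3}. We may assume that $\beta:=((\ell-m)\sin\theta)^{-1}\le1$.

The numbers $|d^\ell_{mm'}(\theta)|^2$, $|m'|\le\ell$, are the atoms of the spectral measure of the angular momentum operator $J:=\cos\theta\,J_z+\sin\theta\,J_x$ at the harmonic $Y_{\ell m}$. Use the basis $e_j:=Y_{\ell,m+j}$. In it, $J_ze_j=(m+j)e_j$, and the only nonzero entries of $J_x$ connect $e_j$ with $e_{j+1}$. They equal $A_j/2$, where $A_j^2=(\ell-m-j)(\ell+m+j+1)$. Put $A_j:=0$ outside the range $-\ell\le m+j<\ell$. Within this range, $A_j^2-A_0^2=-j(2m+j+1)$. Hence, for all $j\in\mathbb Z$,
\[
|A_j/A_0-1|\le2|j|/(\ell-m),\qquad A_0\ge\ell-m .
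\]

Extend $D:=(J-m\cos\theta)/(A_0\sin\theta)$ by zero to $\ell^2(\mathbb Z)$, and define $D_0e_j:=(e_{j-1}+e_{j+1})/2$. Then
\[
\|(D-D_0)x\|^2\lesssim\beta^2\sum_j(1+j^2)|x_j|^2 .
\]
The vector $e^{\mathrm isD_0}e_0$ consists of the Fourier coefficients of $e^{\mathrm is\cos\varphi}$, so for it the last sum equals $1+s^2/2$. Its zeroth coordinate is the Bessel function of order zero, which is $O(|s|^{-1/2})$. By Duhamel's formula,
\[
|\langle e^{\mathrm isD}e_0,e_0\rangle|\lesssim|s|^{-1/2}+\beta(|s|+s^2).
\]
By the positivity of the Fej\'er kernel, every atom of a probability measure with characteristic function $\chi$ is at most $S^{-1}\int_{-S}^S|\chi(s)|\,ds$. Taking $S=\beta^{-2/5}$ gives the bound $O(\beta^{1/5})$. \qed

\end{document}
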